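\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[Transport maps with least oscillation]{Transport maps with least oscillation: Gaussian measures and power potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $2\le m\le n$. We determine, up to a factor depending only on $m$, the least Lipschitz constant of a map sending a Gaussian measure on $\R^n$ onto the standard Gaussian measure on $\R^m$, and the least oscillation at every scale $\delta$. Linear maps can be worse by a power of the condition number: in the plane, with standard deviations $\sigma_1\ge\sigma_2$, the right order is $(\sigma_1\sigma_2^2)^{-1/3}$ and not $1/\sigma_2$. The method also gives an exact existence criterion. For $1\le p_1\le\dots\le p_n<\infty$ and $q>1$, the probability proportional to $\exp(-\sum|x_i|^{p_i})$ can be sent onto the one proportional to $\exp(-|y|^q)$ on $\R^m$ by a Lipschitz map, or with finite oscillation, if and only if $\sum_{i\le m}\min\{q/p_i,(q-1)/(p_i-1)\}\ge m$. Gaussian targets with arbitrary covariance are treated when $m=2$.
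\end{abstract}

\subjclass[2020]{49Q22, 60E15, 26A16}
\keywords{Optimal transportation, modulus of continuity, Lipschitz transport maps, Gaussian measures, Knothe map}

\maketitle
\tableofcontents

\section{Introduction and motivation}

Two probability measures $\mu$ and $\nu$ are usually related by many maps $T$ with $T_\#\mu=\nu$. Classical optimal transport chooses among them according to how far they move the mass. One may choose instead according to how far they pull neighbouring points apart, and minimize either $\Lip(T)$ or the oscillation at a given scale,
$$\omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|.$$
The second problem was studied by Lesesvre, Pegon and Santambrogio \cite{LPS}, who were motivated by location privacy: a known distribution has to be turned into a featureless one while close points stay close. They proved that optimal maps exist on the line when $\mu$ has no atoms, and asked for features of optimal maps that would indicate how to build good ones.

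Two remarks of that paper are our starting point. The first is an example where a map with a fold does better than the monotone map \cite[Section 4]{LPS}. The second is the informal suggestion that, for unbounded supports, the cost is finite roughly when the tail of $\nu$ is no heavier than that of $\mu$ \cite[Section 5.1]{LPS}. How much can be gained in several dimensions by giving up monotonicity, and what do the tails really forbid?

The same questions arise in the theory of Lipschitz transport maps, which carry concentration and functional inequalities from one measure to another and define Gromov's Lipschitz order \cite{Gromov}. Since Caffarelli's contraction theorem \cite{Caff}, upper bounds have mostly come from estimating a canonical map, such as the Brenier map \cite{GS,Gw} or the heat flow map \cite{KM,MS}. Lower bounds come from tails, volumes and E.~Milman's comparison of spectra \cite{Milman}; see \cite{DM} for a recent obstruction of this kind. To our knowledge, the least constant among \emph{all} maps was not known even for two Gaussian measures in the plane. The canonical maps are then linear. For bounded supports one expects to do much better than linear maps, since a long thin rectangle can be snaked into a square of comparable area (see for instance \cite{Guth}). A Gaussian measure leaves less freedom, because its very steep decay has to be reproduced in every direction.

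We show that a large gain is still possible, and we find its size. Let $\mu$ be Gaussian on $\R^n$ with standard deviations $\sigma_1\ge\dots\ge\sigma_n>0$, and let $\nu$ be the standard Gaussian on $\R^m$, $2\le m\le n$. The best linear map has norm $1/\sigma_m$. Define $\Lambda>0$ by
\begin{equation}\label{eq:Lambda}
\prod_{i=1}^m\min\{\Lambda\sigma_i,(\Lambda\sigma_i)^2\}=1 .
\end{equation}
Then the least Lipschitz constant lies between $\Lambda/14$ and $C_m\Lambda$, and so does the infimum of $\omega_\delta/\delta$, for every $\delta$ (Theorem \ref{thm:gauss}). Thus long axes can make up for short ones, but an axis that is too short by a factor $s$ uses up a factor $s^2$ of spare length.

The lower bound comes from an obstruction valid for every positive log-concave density $e^{-V}$. A transport onto the standard Gaussian with $\omega_\delta<L\delta$ must cover a ball of large radius $R$, up to a bounded error, using only points where both $V\lesssim R^2$ and $|\nabla V|\le LR$. The upper bound comes from an exactly measure-preserving map that winds this region around the origin. The construction allows the shape of the region to change with $R$. It therefore also decides, borderline cases included, for which exponents $\exp(-\sum|x_i|^{p_i})$ can be sent onto $\exp(-|y|^q)$ at finite cost (Theorem \ref{thm:powers}).

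Section 2 sets up the problem and proves the obstruction. Section 3 states the two main theorems and builds the maps. Section 4 compares the results with the classical bounds and with the tail condition of \cite{LPS}. Section 5 treats all two-dimensional Gaussian targets, extends \eqref{eq:Lambda} to other exponents, and says what is left open.

\section{The problem and an obstruction in the tails}

\subsection{Maps and plans}

Let $\mu$ and $\nu$ be probabilities on $\R^n$ and $\R^m$, both spaces being Euclidean. Following \cite{LPS}, the oscillation of a transport plan $\gamma\in\Pi(\mu,\nu)$ is
$$\omega_\delta(\gamma)=\sup\{|y-y'| : (x,y),(x',y')\in\Supp\gamma,\ |x-x'|<\delta\}.$$
We set
$$K_\delta(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\omega_\delta(\gamma),\qquad L_*(\mu,\nu)=\inf_{T_\#\mu=\nu}\Lip(T).$$
The plan induced by a map is supported in the closure of its graph, so
\begin{equation}\label{eq:order}
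K_\delta(\mu,\nu)\le\inf_{T_\#\mu=\nu}\omega_\delta(T)\le\delta L_*(\mu,\nu).
\end{equation}
We shall bound $K_\delta$ from below and $L_*$ from above, which controls all three quantities. We write $\mu\propto e^{-V}$ for the probability with density proportional to $e^{-V}$.

\subsection{Where the distant mass comes from}

The next result says that a distant point $y$ is reached from a point with nearly the same potential and with a controlled slope. The statement on the potential is a form of the contraction principle of large deviations \cite{DZ}. The statement on the slope will produce the square in \eqref{eq:Lambda}.

\begin{thm}\label{thm:obs}
Let $\mu\propto e^{-V}$ with $V:\R^n\to\R$ convex, and let $\nu\propto e^{-W}$ on $\R^m$ with $W(y)=|Ay|^q$, $A$ invertible and $q>1$. Suppose that $K_\delta(\mu,\nu)<L\delta$. Then there are a constant $C$ and a map $S:\R^n\to\R^m$ with
$$|S(x)-S(x')|\le L|x-x'|+C$$
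such that, for every $y$ with $|y|\ge C$, one can find $x\in\R^n$ and $\zeta\in\partial V(x)$ satisfying
\begin{equation}\label{eq:contact}
|S(x)-y|\le C,\qquad |V(x)-W(y)|\le C|y|^{q-1},\qquad|\zeta|\le L|\nabla W(y)|.
\end{equation}
\end{thm}

\begin{proof}
Here the constants may depend on all the data, but not on $y$. Take a plan $\gamma$ with $\omega_\delta(\gamma)=L_0\delta$ and $L_0<L$, and let $\Gamma$ be its support. The projection of $\Gamma$ on $\R^n$ is dense. Any two of its points $x,x'$ are therefore joined, within this projection, by a chain of $\lfloor|x-x'|/\delta\rfloor+1$ steps shorter than $\delta$. Hence
\begin{equation}\label{eq:chain}
|y-y'|\le L_0(|x-x'|+\delta)\qquad\text{for }(x,y),(x',y')\in\Gamma.
\end{equation}
In particular $\Gamma$ is compact over compact sets, and its projection is all of $\R^n$. Let $S$ be any map whose graph lies in $\Gamma$.

We need three estimates of mass. Since $V$ is convex and $e^{-V}$ is integrable, $V(x)\ge c|x|-C$. Thus $\{V\le E\}$ has volume at most $CE^n$ for $E\ge1$, and
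\begin{equation}\label{eq:tail}
\mu(V>E)\le CE^ne^{-E}.
\end{equation}
For $t=1/(1+|x|)$, the ball $B((1-t)x,t)$ lies in $B(x,1)$, and $V\le V(x)+C$ on it by convexity. Therefore
\begin{equation}\label{eq:ball}
\mu(B(x,1))\ge c(1+|x|)^{-n}e^{-V(x)},
\end{equation}
and likewise for $\nu$. Finally, put $g=|\nabla W(y)|$, which is comparable to $|y|^{q-1}$. By convexity of $W$,
\begin{equation}\label{eq:ball2}
\nu(\overline B(y,s))\le Cs^me^{-W(y)+sg}.
\end{equation}

Fix $r$ so large that $s:=1+L_0(r+1+\delta)<Lr$, and let $|y|$ be large. For $E=W(y)+(qn+m+1)\log|y|$, estimates \eqref{eq:tail} and \eqref{eq:ball} give $\mu(V>E)<\nu(B(y,1))$. So there is $(x_0,y_0)\in\Gamma$ with $|y_0-y|<1$ and $V(x_0)\le E$. Let $x$ minimize $V$ on $\overline B(x_0,r)$. Then $V(x)\le E$, and $|x|\le C|y|^q$.

By \eqref{eq:chain}, every $(x',y')\in\Gamma$ with $x'\in B(x,1)$ has $|y'-y|\le s$. Thus $|S(x)-y|\le s$ and $\mu(B(x,1))\le\nu(\overline B(y,s))$. With \eqref{eq:ball} and \eqref{eq:ball2} this gives
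$$V(x)\ge W(y)-sg-C\log|y|,$$
and the second inequality of \eqref{eq:contact} follows.

By optimality of $x$ there is a subgradient $\zeta=\theta(x_0-x)$ of $V$ at $x$, with $\theta\ge0$, and $\theta=0$ unless $|x-x_0|=r$. Then
$$r|\zeta|=\zeta\cdot(x_0-x)\le V(x_0)-V(x)\le sg+C\log|y|.$$
The right-hand side is at most $Lrg$ for large $|y|$.
\end{proof}

\begin{cor}\label{cor:cover}
In the setting of Theorem \ref{thm:obs}, let $m\le n$. Suppose that, for large $R$, the points $x$ associated with $C\le|y|\le R$ lie in an ellipsoid with semi-axes $b_1(R)\ge\dots\ge b_n(R)$, where $b_m(R)\to\infty$. Then $R^m\le(7L)^m\,b_1\cdots b_m$ for large $R$.
\end{cor}

\begin{proof}
Let $\mathcal E$ be the section of the ellipsoid spanned by its $m$ longest axes, and take a maximal $b_m$-separated subset of $\mathcal E$. The $m$-dimensional balls of radius $b_m/2$ around its points are disjoint and lie in $\frac32\mathcal E$, so there are at most $3^mb_1\cdots b_m/b_m^m$ of them. The whole ellipsoid is within distance $2b_m$ of these points. The balls of radius $2Lb_m+2C$ around their images under $S$ therefore cover $\{C\le|y|\le R\}$. Comparing volumes gives $R^m-C^m\le(6L+6C/b_m)^mb_1\cdots b_m$.
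\end{proof}

\section{Maps that match the obstruction}

Here are the two main theorems.

\begin{thm}\label{thm:gauss}
Let $2\le m\le n$. Let $\mu$ be a Gaussian measure on $\R^n$ whose covariance has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2>0$, and let $\nu$ be the standard Gaussian measure on $\R^m$. With $\Lambda$ defined by \eqref{eq:Lambda}, we have for every $\delta>0$
$$\frac{\Lambda}{14}\le\frac{K_\delta(\mu,\nu)}{\delta}\le L_*(\mu,\nu)\le C_m\Lambda,$$
where $C_m$ depends only on $m$.
\end{thm}

Explicitly, $\Lambda=\max_{0\le k\le m}(\sigma_1\cdots\sigma_k\,\sigma_{k+1}^2\cdots\sigma_m^2)^{-1/(2m-k)}$. For $m=2$ this is $(\sigma_1\sigma_2^2)^{-1/3}$.

\begin{thm}\label{thm:powers}
Let $2\le m\le n$, $1\le p_1\le\dots\le p_n<\infty$ and $1<q<\infty$. Let $\mu\propto\exp(-\sum|x_i|^{p_i})$ on $\R^n$ and $\nu\propto\exp(-|y|^q)$ on $\R^m$. Put
$$\alpha_i=\min\Big\{\frac q{p_i},\frac{q-1}{p_i-1}\Big\},$$
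with $\alpha_i=q$ if $p_i=1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $K_\delta(\mu,\nu)<\infty$ for some $\delta>0$;
\item[(ii)] there is a Lipschitz map $T$ with $T_\#\mu=\nu$;
\item[(iii)] $\alpha_1+\dots+\alpha_m\ge m$.
\end{enumerate}
\end{thm}

The idea is easiest to see for a Gaussian measure in the plane. Wind the long axis along a logarithmic spiral which makes $N$ turns while the radius is multiplied by $e$. This costs a Lipschitz constant of order $N/\sigma_1$. Use the short axis to fill the radial segment $[R,Re^{1/N}]$ between two consecutive turns. For large $R$ this segment is long, but the target density decays very fast along it, and filling it only costs $N^{-1/2}/\sigma_2$, uniformly in $R$. Balancing the two costs gives $(\sigma_1\sigma_2^2)^{-1/3}$.

In general we shall wind around a torus, pull $\nu$ back with a partition of unity, and reach the resulting measure by a triangular map.

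\subsection{Preliminary lemmas}

The torus must be well covered by boxes of all shapes. The lattices that achieve this are classical in discrepancy theory \cite{Skr}. A \emph{box} is a product of intervals.

\begin{lem}\label{lem:lattice}
For every $d\ge1$ and $v>0$ there are a lattice $\cZ\subset\R^d$ and constants $c,C>0$ such that every box of volume $\cV\ge v$ contains between $c\cV$ and $C\cV$ points of $\cZ$.
\end{lem}

\begin{proof}
Let $\cZ_0$ be the ring of integers of a totally real number field of degree $d$, placed in $\R^d$ by its $d$ embeddings. Every nonzero $k\in\cZ_0$ has $|k_1\cdots k_d|\ge1$. Any box is turned into a cube by a diagonal matrix $D$ of determinant $1$. The lattice $D\cZ_0$ has the covolume of $\cZ_0$ and no nonzero vector shorter than $1$. By Minkowski's second theorem its covering radius is bounded independently of $D$. This proves the claim for $\cZ_0$ and some large $v$, and a dilation gives any $v$.
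\end{proof}

\begin{lem}\label{lem:sphere}
For every lattice $\cZ\subset\R^d$ there is a Lipschitz map $\Theta:\R^d/\cZ\to S^d$ which sends the uniform probability onto the uniform probability.
\end{lem}

\begin{proof}
There is a bi-Lipschitz homeomorphism with constant Jacobian from $[0,1]^d$ onto the unit ball \cite{GHKR}. Follow it by the equal-area map $r\omega\mapsto(\omega\sin\phi(r),\cos\phi(r))$, where $\int_0^{\phi(r)}\sin^{d-1}=r^d\int_0^{\pi/2}\sin^{d-1}$. The result is a Lipschitz map $\beta$ onto the upper hemisphere, which preserves normalized measure and sends the boundary of the cube into the equator.

Identify the torus linearly with $(\R/2\Z)^d$. For $\theta\in[-1,1]^d$, let $\Theta(\theta)$ be $\beta(|\theta_1|,\dots,|\theta_d|)$, reflected across the equator when $\theta_1\cdots\theta_d<0$. This map is continuous on the torus and Lipschitz on each of the $2^d$ unit cubes. Half of these cubes go to each hemisphere.
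\end{proof}

Monotone maps on the line are estimated, as usual, by comparing densities at equal quantiles (see \cite{BH}). For a density $f$ on the line, we denote by $F$ its distribution function and put $Q=\min\{F,1-F\}$.

\begin{lem}\label{lem:source}
If $f\propto\exp(-|x/\sigma|^p)$ with $p\ge1$, then $f\le C_p\,\sigma^{-1}Q\,(\log 1/Q)^{1-1/p}$.
\end{lem}

\begin{proof}
We may take $\sigma=1$ and $x\ge0$. Integrating over $[x,x+(1+x)^{1-p}]$ gives $Q(x)\ge e^{-p}(1+x)^{1-p}f(x)$. The inequality $(x+z)^p\ge x^p+z^p$ gives $Q(x)\le\frac12e^{-x^p}$, hence $(1+x)^p\le C_p\log(1/Q(x))$.
\end{proof}

From now on $\psi$ is the $C^1$ function equal to $w^2(1-w)^2$ on $[0,1]$ and to $0$ elsewhere.

\begin{lem}\label{lem:steep}
Let $A,D\ge1$, let $U\in C^1([0,1])$ satisfy $D-A\le U'\le AD$, and let $f\propto\psi e^{-U}$. Then
$$f\ge c\,Q\max\{D,\log 1/Q\}\quad\text{on }(0,1),$$
where $c>0$ depends only on $A$.
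\end{lem}

\begin{proof}
Fix $w\in(0,1)$ and put $h=\min\{1/D,w,1-w\}$. If $w\le1/(2D)$, then $f(z)\le e^Af(w)$ for $z<w$, so $F(w)\le e^Ahf(w)$. If $w>1/(2D)$, then for $z>w$ we have $\psi(z)/\psi(w)\le(z/w)^2$, and so
$$\frac{f(z)}{f(w)}\le e^A\big(1+2D(z-w)\big)^2e^{-D(z-w)}.$$
Integration gives $1-F(w)\le C\min\{1/D,1-w\}f(w)\le 2Chf(w)$. In both cases $f\ge cQ/h$ at $w$.

Now $1/h\ge D$ by definition. Moreover $U$ oscillates by at most $AD$, so $Q\ge ce^{-AD}h^3$ and $\log(1/Q)\le C/h$.
\end{proof}

\subsection{The construction}

In the next statement $t$ stands for the logarithm of the radius. The $j$-th coordinate will move the radius by a relative amount $\ve_j$, and will drive an angle at speed $\lambda_j$.

\begin{prop}\label{prop:wind}
Let $m\ge2$, $q>1$, $p_j\ge1$ and $\sigma_j>0$. On $\R^m$ consider $\mu\propto\exp(-\sum|x_j/\sigma_j|^{p_j})$ and $\nu\propto\exp(-|y|^q)$. Put $\rho(t)=1+e^t$. Suppose that there are smooth functions on $\R$,
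$$\lambda_1\ge\dots\ge\lambda_m\ge1=\ve_1\ge\ve_2\ge\dots\ge\ve_m>0,$$
such that, for all $j$,
\begin{gather}
|\lambda_j'|\le q\lambda_j,\qquad|\ve_j'|\le q\ve_j,\label{H1}\\
\cV:=\prod_{i=1}^{m-1}\lambda_i\ve_{i+1}\ge1,\label{H2}\\
\lambda_j\ve_j\rho\,(\ve_j\rho^q)^{-1/p_j}\le\sigma_j.\label{H3}
\end{gather}
Then $L_*(\mu,\nu)$ is bounded by a constant depending only on $m$, $q$ and the $p_j$.
\end{prop}

Throughout this subsection the constants depend only on $m$, $q$ and the $p_j$.

We use three systems of coordinates on an auxiliary copy of $\R^m$. The first is $(s,w)=(s,w_2,\dots,w_m)$. With $\eta=1/(2mq)$, the second is
$$t_1=s,\qquad t_j=t_{j-1}+\eta\,\ve_j(s)\,w_j\quad(2\le j\le m).$$
The third is $(\xi,t_m)$, where
$$\xi_j=\int_0^{t_j}\lambda_j\qquad(1\le j\le m-1).$$
Both changes of coordinates are diffeomorphisms of $\R^m$. The symbol $\nabla$ refers to the coordinates $(s,w)$.

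On the region $\Omega=\{w\in[0,1]^{m-1}\}$ we have
\begin{equation}\label{eq:t}
0\le t_j-s\le\tfrac12,\qquad\tfrac12\le\partial_st_j\le\tfrac32,\qquad|\nabla t_j|\le C.
\end{equation}
By \eqref{H1}, the values of $\lambda_j$, or of $\ve_j$, at points within a bounded distance of $t_m$ are comparable. We omit the argument when this makes it irrelevant. As the $\ve_j$ decrease with $j$, we also have on $\Omega$
\begin{equation}\label{eq:dt}
|t_i-t_{j-1}|+|\nabla(t_i-t_{j-1})|\le C\ve_j\qquad(2\le j\le i\le m).
\end{equation}
Let $\Psi=\prod_{j=2}^m\psi(w_j)$.

\begin{lem}\label{lem:N}
There is a lattice $\cZ\subset\R^{m-1}$, depending only on $m$ and $q$, such that
$$N(\xi,t_m):=\sum_{k\in\cZ}\Psi(\xi+k,t_m)$$
is positive and of class $C^1$ on $\R^m$, and $|\nabla\log N|\le C$ on $\Omega$.
\end{lem}

\begin{proof}
Fix the value of $t_m$. By \eqref{eq:dt}, the corresponding slice of $\Omega$ is contained, in the variables $\xi$, in a box with sides $C\lambda_j\ve_{j+1}$. This box has volume at most $C\cV$.

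By \eqref{eq:t}, the slice contains a point $t^*$ at which all $w_j$ equal $\frac12$. Suppose that $|t_j-t_j^*|\le c\ve_{j+1}$ for all $j<m$. In the formula
\begin{equation}\label{eq:w}
w_j=\frac{t_j-t_{j-1}}{\eta\,\ve_j(t_1)}
\end{equation}
the numerator then differs from its value at $t^*$ by $O(c\ve_j)$, and the denominator by a factor $1+O(c)$. For small $c$, all $w_j$ stay in $[\frac14,\frac34]$. So $\Psi\ge c$ on a box of volume at least $v\cV$ in the variables $\xi$, where $v=v(m,q)>0$.

Apply Lemma \ref{lem:lattice} with this $v$, and recall \eqref{H2}. We get $N\ge c\cV$, while at most $C\cV$ of the points $(\xi+k,t_m)$ lie in $\Omega$. The sum is locally finite, hence $C^1$.

It remains to bound by a constant the gradient of each term at a point of $\Omega$. Denote by $t^k$ and $w^k$ the coordinates of $(\xi+k,t_m)$. We may suppose that this point lies in $\Omega$, since otherwise the gradient vanishes. For $j<m$, both $t_j$ and $t_j^k$ are then within $C\ve_{j+1}$ of $t_m=t_m^k$. By \eqref{H1},
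$$\nabla t_j^k=\frac{\lambda_j(t_j)}{\lambda_j(t_j^k)}\nabla t_j=\nabla t_j+O(\ve_{j+1}).$$
Together with \eqref{eq:dt}, this gives $|\nabla(t_j^k-t_{j-1}^k)|\le C\ve_j$ for $2\le j\le m$. By \eqref{eq:w} and \eqref{H1}, $|\nabla w_j^k|\le C$, as required.
\end{proof}

Let $g(t)\propto\exp(mt-e^{qt})$ be the density of $\log|y|$ under $\nu$, and let $\Theta$ be given by Lemma \ref{lem:sphere} for the lattice $\cZ$. Define a measure $\pi$ on $\Omega$ and a map $Y:\Omega\to\R^m$ by
$$d\pi=\frac{g(t_m)}{\operatorname{covol}\cZ}\,\frac{\Psi}{N}\,d\xi\,dt_m,\qquad Y=e^{t_m}\,\Theta(\xi\bmod\cZ).$$
The translates of $\Psi/N$ by $\cZ$ add up to $1$. Hence $\pi$ is a probability, under which $t_m$ has density $g$ and $\xi\bmod\cZ$ is uniform and independent of $t_m$. Since $\nu$ is rotation invariant,
\begin{equation}\label{eq:push}
Y_\#\pi=\nu.
\end{equation}

In the coordinates $(s,w)$, the density of $\pi$ is
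\begin{equation}\label{eq:density}
\Psi\,\exp(-e^{qt_m}+B),\qquad\text{with }|\nabla B|\le C\text{ on }\Omega.
\end{equation}
Indeed, up to an additive constant,
$$B=mt_m+\sum_{j<m}\log\lambda_j(t_j)+\sum_{j\ge2}\log\ve_j(s)-\log N,$$
and the bound follows from \eqref{H1}, \eqref{eq:t} and Lemma \ref{lem:N}.

Let $X:\R^m\to\Omega$ be the Knothe--Rosenblatt map \cite{Knothe,Ros} from $\mu$ to $\pi$ in these coordinates. Thus $s=X_1(x_1)$ is the increasing map between the first marginals. For $j\ge2$ and $\theta=(s,w_2,\dots,w_{j-1})$, we have $w_j=X_j(\theta,x_j)$, where $X_j(\theta,\cdot)$ is the increasing map from the $j$-th factor of $\mu$ to the conditional law of $w_j$ given $\theta$. All these maps are $C^1$ by the implicit function theorem.

\begin{lem}\label{lem:knothe}
With $\rho$ and $\ve_j$ evaluated at $s$, we have
$$e^s\,|\partial_{x_j}X_j|\le C\sigma_j^{-1}\rho\,(\ve_j\rho^q)^{-1/p_j}\quad(1\le j\le m),\qquad|\nabla_\theta X_j|\le C\quad(2\le j\le m).$$
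\end{lem}

\begin{proof}
Let $f$ be the density onto which $X_j$ sends the $j$-th factor of $\mu$, and let $F,Q$ be associated with $f$. An increasing transport preserves quantiles, so Lemma \ref{lem:source} gives
\begin{equation}\label{eq:mono}
|\partial_{x_j}X_j|\le\frac C{\sigma_j}\,\frac Qf\,\Big(\log\frac1Q\Big)^{1-1/p_j}.
\end{equation}

\emph{The case $j\ge2$.} Put $D=1+\eta\ve_j(s)e^{qs}$ and $G=e^{qt_m}-e^{qt_{j-1}}$. Since $t_{j-1}$ depends only on $\theta$, \eqref{eq:density} shows that $f\propto\psi e^{-U(\theta,\cdot)}$, where
$$e^{-U(\theta,w_j)}=\int e^{-G+B}\prod_{i>j}\psi(w_i)\,dw_i .$$
(There is no integral when $j=m$.) By \eqref{eq:t} and \eqref{eq:dt}, $|\nabla G|\le C\ve_je^{qs}\le CD$. Also $\partial_{w_j}G=q\eta\ve_j(s)e^{qt_m}\ge D-1$. Each derivative of $U$ is an average of the same derivative of $G-B$. Hence
$$|\nabla U|\le CD,\qquad\partial_{w_j}U\ge D-C.$$
Lemma \ref{lem:steep} applies and yields $f\ge cQD^{1/p_j}(\log1/Q)^{1-1/p_j}$. Thus $|\partial_{x_j}X_j|\le C\sigma_j^{-1}D^{-1/p_j}$. The first claim follows because $D\ge c\ve_j\rho^q$ and $e^s\le\rho$.

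For the second claim, both $|\nabla_\theta\log F|$ and $|\nabla_\theta\log(1-F)|$ are at most $2\sup_{w_j}|\nabla_\theta U|$. So $|\nabla_\theta F|\le CDQ$, and by Lemma \ref{lem:steep} again,
$$|\nabla_\theta X_j|=|\nabla_\theta F|/f\le C.$$

\emph{The case $j=1$.} Now $f$ is the density of $s$. By \eqref{eq:density} and \eqref{eq:t},
$$\tfrac12e^{qs}-C\le-(\log f)'(s)\le C(1+e^{qs}).$$
Let $F_g$ be the distribution function of $g$. Since $t_m-\frac12\le s\le t_m$ on $\Omega$,
\begin{equation}\label{eq:Fg}
F_g(a)\le F(a)\le F_g(a+\tfrac12)\qquad(a\in\R).
\end{equation}
Fix a constant $s_0\ge0$ beyond which $-(\log f)'\ge\frac14e^{qs}$.

For $s\ge s_0$, integrating this inequality gives $1-F\le4e^{-qs}f$, and \eqref{eq:Fg} gives $\log(1/Q)\le Ce^{qs}$. By \eqref{eq:mono}, $|X_1'|\le C\sigma_1^{-1}e^{-qs/p_1}$, which is the claim.

For $s\le s_0$, \eqref{eq:Fg} gives $ce^{ms}\le Q\le Ce^{ms}$. As $\log f$ is $C$-Lipschitz there,
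$$f(s)\ge c\,(F(s)-F(s-1))\ge c\,(F_g(s)-F_g(s-\tfrac12))\ge ce^{ms}.$$
Hence $e^s|X_1'|\le C\sigma_1^{-1}e^s(1+|s|)\le C\sigma_1^{-1}$. This is the claim, since $\rho$ is now comparable to $1$.
\end{proof}

\subsection{The proofs}

\begin{proof}[Proof of Proposition \ref{prop:wind}]
Let $T=Y\circ X$. This map is locally Lipschitz, and $T_\#\mu=\nu$ by \eqref{eq:push}. Fix $i$, and regard all coordinates as functions of $x$ through $X$, writing $w_1=s$.

For $j<i$, the coordinates $w_j$, $t_j$ and $\xi_j$ do not depend on $x_i$. For $j\ge i$, the second estimate of Lemma \ref{lem:knothe} and induction on $j$ give $|\partial_{x_i}w_j|\le C|\partial_{x_i}X_i|$. Since $\ve_j\le\ve_i$ and $\lambda_j\le\lambda_i$ for such $j$,
$$|\partial_{x_i}t_j|\le C\ve_i|\partial_{x_i}X_i|,\qquad|\partial_{x_i}\xi_j|\le C\lambda_i\ve_i|\partial_{x_i}X_i|.$$
As $\Theta$ is Lipschitz and $\lambda_i\ge1$, we obtain almost everywhere
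$$|\partial_{x_i}T|\le Ce^s\lambda_i\ve_i|\partial_{x_i}X_i|\le C\sigma_i^{-1}\lambda_i\ve_i\rho\,(\ve_i\rho^q)^{-1/p_i}\le C,$$
by Lemma \ref{lem:knothe} and \eqref{H3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
After an isometry, $V=\frac12\sum x_i^2/\sigma_i^2$ and $W=\frac12|y|^2$. Let $L>K_\delta/\delta$. For large $R$, the points given by \eqref{eq:contact} for $|y|\le R$ satisfy
$$\sum_i\frac{x_i^2}{\sigma_i^2}\le3R^2,\qquad\sum_i\frac{x_i^2}{L^2\sigma_i^4}\le R^2.$$
They therefore lie in the ellipsoid with semi-axes $b_i=2R\min\{\sigma_i,L\sigma_i^2\}$. By Corollary \ref{cor:cover},
$$1\le14^m\prod_{i\le m}\min\{L\sigma_i,(L\sigma_i)^2\}\le\prod_{i\le m}\min\{14L\sigma_i,(14L\sigma_i)^2\}.$$
This means $14L\ge\Lambda$, and proves the lower bound.

For the upper bound, project onto the first $m$ coordinates and dilate by $\Lambda$. This reduces the problem to $n=m$ and $\Lambda=1$, and then $\sigma_1\ge1\ge\sigma_m$. Dilating both measures by $1/\sqrt2$ does not change $L_*$, and puts them in the form of Proposition \ref{prop:wind} with $p_j=q=2$. Take the constant functions
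$$\lambda_j=\max\{1,\sigma_j\},\qquad\ve_j=\min\{1,\sigma_j\}^2.$$
Then \eqref{H1} is trivial, \eqref{H2} is \eqref{eq:Lambda}, and \eqref{H3} reads $\lambda_j\sqrt{\ve_j}\le\sigma_j$, which holds with equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}]
The $\alpha_i$ are positive and nonincreasing. They equal $q/p_i\ge1$ if $p_i\le q$, and $(q-1)/(p_i-1)<1$ otherwise. By \eqref{eq:order}, (ii) implies (i).

Assume (i), and apply Theorem \ref{thm:obs} with a large $L$. For large $R$, the points associated with $|y|\le R$ satisfy $|x_i|^{p_i}\le2R^q$. When $p_i>1$, they also satisfy $p_i|x_i|^{p_i-1}\le LqR^{q-1}$. They thus lie in an ellipsoid with semi-axes $CR^{\alpha_i}$. Corollary \ref{cor:cover} gives $R^m\le CR^{\alpha_1+\dots+\alpha_m}$ for all large $R$, hence (iii).

Assume (iii), so that $\alpha_1\ge1$. Project onto the first $m$ coordinates and apply Proposition \ref{prop:wind} with $\sigma_j=1$ and
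$$\lambda_j=\rho^{\max\{\alpha_j-1,0\}},\qquad\ve_j=\rho^{\min\{\alpha_j-1,0\}}.$$
Condition \eqref{H1} holds because $|\alpha_j-1|\le q$ and $0\le\rho'\le\rho$. If $\alpha_m\ge1$, then all $\ve_j$ equal $1$ and \eqref{H2} is clear. Otherwise $\cV=\rho^{\alpha_1+\dots+\alpha_m-m}\ge1$. Finally, the left-hand side of \eqref{H3} is a power of $\rho$. Its exponent is $\alpha_j-q/p_j$ if $p_j\le q$, and $\alpha_j-(\alpha_j-1+q)/p_j$ if $p_j>q$. Both vanish, and (ii) follows.
\end{proof}

\section{Two counter-examples}

The first example shows that neither the canonical maps nor the classical obstructions give the right order. Let $\mu$ be Gaussian in the plane with standard deviations $M\ge1$ and $1$, and let $\nu$ be the standard Gaussian in the plane. Every affine transport has Lipschitz constant at least $1$. This includes the Brenier, Knothe and heat flow maps.

The Jacobian of an $L$-Lipschitz map is at most $L^2$, so comparing the maxima of the densities gives $L\ge M^{-1/2}$. The comparison of spectra \cite{Milman} says that the $k$-th eigenvalue of the Ornstein--Uhlenbeck operator of $\mu$ is at most $L^2$ times that of $\nu$. For $\mu$ the eigenvalues are the numbers $k_1/M^2+k_2$, with integers $k_1,k_2\ge0$. The $k$-th nonzero one is at most $C\sqrt k/M$, against at least $c\sqrt k$ for $\nu$. So this criterion also gives no more than $L\gtrsim M^{-1/2}$.

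By Theorem \ref{thm:gauss}, the true order is $M^{-1/3}$. In particular a contraction can send a Gaussian measure onto another one, in the same dimension, whose smallest variance is arbitrarily many times larger.

The second example concerns finiteness. Keep the same $\nu$, and take
$$\mu\propto e^{-V},\qquad V(x)=|x_1|^{4/3}+|x_2|^p,\qquad p\ge2.$$
The tail condition suggested in \cite[Section 5.1]{LPS}, namely $\nu(B_{kr}^c)\le\mu(B_r^c)$ for some $k$ and all large $r$, holds for every $p$. By Theorem \ref{thm:powers}, the cost is finite exactly when $\frac32+\frac1{p-1}\ge2$, that is when $p\le3$.

For $3<p\le4$, each of the sets $\{V\le R^2\}$ and $\{|\nabla V|\le R\}$ has area at least $cR^2$ for large $R$, as for the Gaussian. Their intersection is too small, and every plan has infinite oscillation at every scale.

\section{Extensions}

\subsection{Arbitrary Gaussian targets in the plane}

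If the target is not isotropic, two strategies are available. One may use a linear map, or wind onto the standard Gaussian first and then apply a linear map. For a two-dimensional target, the better of the two is optimal up to a universal factor.

\begin{thm}\label{thm:plane}
Let $\mu$ be Gaussian on $\R^n$, $n\ge2$, with standard deviations $\sigma_1\ge\dots\ge\sigma_n>0$. Let $\nu$ be Gaussian on $\R^2$ with standard deviations $\tau_1\ge\tau_2>0$. Put
$$\Lambda'=\min\Big\{\max\Big\{\frac{\tau_1}{\sigma_1},\frac{\tau_2}{\sigma_2}\Big\},\ \frac{\tau_1}{(\sigma_1\sigma_2^2)^{1/3}}\Big\}.$$
Then $\Lambda'/2\le K_\delta(\mu,\nu)/\delta\le L_*(\mu,\nu)\le C\Lambda'$ for every $\delta>0$, with $C$ universal.
\end{thm}

\begin{proof}
The upper bound follows from the two strategies and Theorem \ref{thm:gauss}. For the lower bound, after dilating $\nu$, it suffices to show that $K_\delta<\delta$ implies $\Lambda'\le2$.

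Center both measures, use principal axes, and apply Theorem \ref{thm:obs} with $L=1$. Write $u_i=x_i/\sigma_i$, $x=(x_1,x')$ and $u=(u_1,u')$. For $y=\pm r\tau_je_j$ and $r\to\infty$, \eqref{eq:contact} gives a point $x$ with
\begin{equation}\label{eq:axes}
S(x)=y+O(1),\qquad|u|=r+O(1),\qquad\sum_i\frac{u_i^2}{\sigma_i^2}\le\frac{r^2}{\tau_j^2}.
\end{equation}
Taking $j=1$ shows that $\tau_1\le\sigma_1$. It is then enough to prove that $\tau_2\le2\sigma_2$ or $\tau_1^3\le4\sigma_1\sigma_2^2$. Suppose that both fail, and put $\kappa=\sigma_2/\tau_1<\frac12$.

For $j=1$, \eqref{eq:axes} gives $|u'|\le\kappa r$. Hence $\big||u_1|-r\big|\le\kappa^2r+O(1)$ and $|x'|\le\sigma_2\kappa r\le\sigma_1\kappa^2r$. So $x$ is within $2\sigma_1\kappa^2r+O(1)$ of one of the points $\pm r\sigma_1e_1$, and $2\sigma_1\kappa^2<\tau_1/2$ by assumption. For large $r$, each of the two points $\pm r\tau_1e_1$ is therefore within $r\tau_1/2$ of one of the two points $S(\pm r\sigma_1e_1)$. They cannot both be near the same one. The first component of $S$ thus satisfies, for both signs and all large $r$,
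\begin{equation}\label{eq:lock}
|S_1(\pm r\sigma_1e_1)|\ge r\tau_1/2.
\end{equation}

For $j=2$, \eqref{eq:axes} gives $|u'|\le r/2$. Hence $|u_1|\ge\frac{\sqrt3}2r-O(1)$ and $|x'|\le\sigma_2r/2\le\tau_1r/4$. Applying \eqref{eq:lock} at the point $x_1e_1$, we find
$$|S_1(x)|\ge\frac{\tau_1|u_1|}2-|x'|-O(1)\ge\frac{\sqrt3-1}4\,\tau_1r-O(1).$$
This contradicts $S(x)=r\tau_2e_2+O(1)$.
\end{proof}

\subsection{Other exponents}

The square in \eqref{eq:Lambda} is the conjugate exponent of $2$. Let $2\le m\le n$, $q>1$ and $q'=q/(q-1)$. Take $\mu\propto\exp(-\sum|x_i/\sigma_i|^q)$ on $\R^n$, with $\sigma_1\ge\dots\ge\sigma_n>0$, and $\nu\propto\exp(-|y|^q)$ on $\R^m$. Define $\Lambda_q$ by $\prod_{i\le m}\min\{\Lambda_q\sigma_i,(\Lambda_q\sigma_i)^{q'}\}=1$. Then
$$\frac{\Lambda_q}{14\sqrt n}\le\frac{K_\delta(\mu,\nu)}\delta\le L_*(\mu,\nu)\le C_{m,q}\Lambda_q.$$

Indeed, \eqref{eq:contact} gives $|x_i|\le2R\sigma_i\min\{1,(L\sigma_i)^{q'-1}\}$ for large $R$. Corollary \ref{cor:cover}, with semi-axes $\sqrt n$ times these bounds, yields the first inequality. For the last one, reduce to $n=m$ and $\Lambda_q=1$ as before, and apply Proposition \ref{prop:wind} with $\lambda_j=\max\{1,\sigma_j\}$ and $\ve_j=\min\{1,\sigma_j\}^{q'}$.

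As $q\to\infty$, the number $\Lambda_q$ tends to the volume bound $(\sigma_1\cdots\sigma_m)^{-1/m}$. As $q\to1$, it tends to $1/\sigma_m$, the value given by rescaling each axis.

Two questions remain open. The lower bound in Theorem \ref{thm:gauss} is dimension-free, but we do not know whether $C_m$ can be taken independent of $m$. We also have no formula for Gaussian targets with arbitrary covariance in dimension three or more.

\end{document}
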